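# A SHORT PROOF OF THE PROXIMITY THEOREM FOR THE GENERAL ALLOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

We give a short proof of Hochbaum's proximity theorem for maximizing a separable concave function over the integer points of a polymatroid with an integer rank function. The theorem is false as originally printed, and we prove it with the correction of Moriguchi and Shioura. The proof consists of one chain of inequalities and one exchange of a unit, and it quotes no other result. It allows a different step length at every step, and it yields the optimality of the ordinary greedy algorithm as a special case. The validity and the corrected running time of the scaling algorithm follow.

**1. Introduction.** The subject of this note is the *general allocation problem*,

$$
\text{(GAP)}\qquad \max\Big\{\sum_{j\in E} f_j(x_j)\ \Big|\ \sum_{j\in E}x_j=B,\ \ \sum_{j\in A}x_j\le r(A)\ \ (A\subseteq E),\ \ \mathbf x\ge \mathbf l,\ \ \mathbf x\text{ integer}\Big\},
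$$

where $E=\{1,\dots,n\}$, each $f_j$ is concave, $r$ is submodular, and $r$, $B$ and $\mathbf l$ are integral.

The greedy algorithm solves GAP by handing out one unit at a time (Federgruen and Groenevelt 1986), which takes pseudo-polynomial time. Hochbaum (1994) proposed handing out $s$ units at a time. Her proximity theorem (Theorem 4.1 there) asserts that the resulting vector overshoots some optimal solution, in each variable, by less than the last increment of that variable. Repeatedly halving $s$ then gives a polynomial algorithm (Theorem 5.1 there).

The statement needs a correction. In the 1994 procedure, a variable that can grow, but not by $s$ units, receives a single unit. Moriguchi and Shioura (2004) showed that this rule fails, and that the algorithm works if the variable receives as many units as the constraints allow. Hochbaum's erratum adopts this change. We prove the theorem for the corrected procedure, with the strict inequality of the original statement.

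The 1994 proof introduces a second greedy procedure, contracts the polymatroid, and appeals to the optimality of the unit greedy algorithm. One of its comparisons of increments remains invalid after the correction (see §5). Girlich, Kovalev and Zaporozhets (1995) also start from the optimality of the greedy algorithm in their short validity proofs for allocation algorithms. Another route is through M-convex functions: Shioura (2004) raises lower bounds during a scaled greedy search by means of the minimizer cut property (Shioura 1998). Applying that theory to GAP requires the simultaneous exchange theorem for integer bases (see Murota 2003).

Our proof dispenses with the auxiliary procedure, the contraction and these prior theorems. It uses submodularity only in Lemma 3.2, whose proof is one line. That lemma both supplies the two tight sets that the argument needs and locates the unit to be exchanged. The scale $s$ plays no part.

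The ingredients have precedents. Choosing an optimal solution that is extreme in one coordinate and then exchanging a unit is the idea behind Shioura's minimizer cut. The closure of tight sets under union and intersection goes back to Edmonds (1970), and our sets $S$ and $T$ are the saturation and dependence sets of Fujishige (1991). The way they locate a unit is a polymatroid form of the classical argument for symmetric exchange in matroids (cf. Brualdi 1969). What we offer is the reduction of the whole proof to the one lemma and one exchange. We know the note of Moriguchi and Shioura through its abstract and Hochbaum's erratum, so we cannot offer a line-by-line comparison with their proof.

Section 2 fixes the notation. The proximity theorem is proved in §3 and applied to the scaling algorithm in §4. Section 5 contains examples showing why the theorem is stated as it is.

**2. Preliminaries and notation.** We write $\mathbf e$ for the vector of ones, $\mathbf e^j$ for the $j$th unit vector, and $x(A)=\sum_{j\in A}x_j$. Inequalities between vectors, including strict ones, hold in every component. Logarithms are to base 2.

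The function $r:2^E\to\mathbb Z$ satisfies $r(\emptyset)=0$ and

$$
r(S\cup T)+r(S\cap T)\le r(S)+r(T),\qquad S,T\subseteq E .
$$

Concavity is used only through the fact that $\Delta_j(t)=f_j(t+1)-f_j(t)$ is nonincreasing on the integers $t\ge l_j$.

We assume throughout that GAP is feasible. It has finitely many feasible solutions, and so it has an optimal one. Feasibility gives $B\le r(E)$, and we lower $r(E)$ to $B$. This leaves the feasible set unchanged. It also preserves submodularity: the inequality above is an identity if $S$ or $T$ equals $E$, and otherwise $r(E)$ can occur only on its left side.

Let

$$
P=\{\mathbf x\in\mathbb Z^E \mid x(A)\le r(A)\text{ for all }A\subseteq E\}.
$$

Since $\mathbf l$ lies below a feasible solution, $\mathbf l\in P$. For $\mathbf x\in P$, a set $A$ is *$\mathbf x$-tight* if $x(A)=r(A)$, and an index $j$ is *free at $\mathbf x$* if $\mathbf x+\mathbf e^j\in P$. By integrality, $j$ is free at $\mathbf x$ exactly when it belongs to no $\mathbf x$-tight set.

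**3. The proximity theorem.** Start with $\mathbf x=\mathbf l$ and $\boldsymbol\delta=\mathbf e$, and perform any number of steps of the following kind.

**Greedy step.** Among the indices free at $\mathbf x$, choose $i$ with $\Delta_i(x_i)$ largest. Choose any integer $a\ge1$ with $\mathbf x+a\mathbf e^i\in P$. Set $x_i\leftarrow x_i+a$ and $\delta_i\leftarrow a$.

Thus $\delta_j$ is the last increment of $x_j$, or 1 if there has been none. Ties may be broken arbitrarily.

PROXIMITY THEOREM (THEOREM 3.1). *Suppose that GAP, with $r$, $B$ and $\mathbf l$ integral, is feasible. After any sequence of greedy steps, it has an optimal solution $\mathbf x^*$ with $\mathbf x^*>\mathbf x-\boldsymbol\delta$.*

DISCUSSION. The theorem says that the first unit of every greedy step is correct, however far the earlier steps have overshot. To see this, we compare a tight set of the current vector with a tight set of an optimal solution.

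LEMMA 3.2. *Let $\mathbf x,\mathbf y\in P$, let $S$ be $\mathbf x$-tight, and let $T$ be $\mathbf y$-tight. If $y_j\le x_j$ for all $j\in T\setminus S$, then $S\cup T$ is $\mathbf x$-tight and $S\cap T$ is $\mathbf y$-tight.*

PROOF. The hypothesis on $T\setminus S$, membership in $P$, and submodularity give, in this order,

$$
r(S)+r(T)=x(S)+y(T)\le x(S\cup T)+y(S\cap T)\le r(S\cup T)+r(S\cap T)\le r(S)+r(T).
$$

So equality holds throughout. □

The case $\mathbf x=\mathbf y$ shows that the tight sets of one vector are closed under union and intersection.

PROOF OF THEOREM 3.1. We use induction on the number of steps. Initially $\mathbf x-\boldsymbol\delta=\mathbf l-\mathbf e$, and every optimal solution qualifies.

Suppose that the assertion holds for $\mathbf x$ and $\boldsymbol\delta$, and that the next step chooses $i$. Among the optimal solutions $\mathbf y>\mathbf x-\boldsymbol\delta$, take one with $y_i$ largest. The step changes only the $i$th component of $\mathbf x-\boldsymbol\delta$, which becomes the present value of $x_i$. It therefore suffices to show that $y_i>x_i$. Assume instead that $y_i\le x_i$.

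Let $S$ be the largest $\mathbf x$-tight set, and let $T$ be the smallest $\mathbf y$-tight set containing $i$. They exist by the closure property, since $\emptyset$ is $\mathbf x$-tight and $E$ is $\mathbf y$-tight. As $i$ is free at $\mathbf x$, the set $S\cup T$ is not $\mathbf x$-tight. By Lemma 3.2, there is an index

$$
j\in T\setminus S\quad\text{with}\quad y_j>x_j .
$$

In particular $j\ne i$. Put $\mathbf y'=\mathbf y+\mathbf e^i-\mathbf e^j$, so that $y'(E)=B$. We use the three properties of $j$ in turn.

(i) Since $j\in T$, every $\mathbf y$-tight set containing $i$ also contains $j$. Sets that are not $\mathbf y$-tight have slack at least 1. Hence $\mathbf y'\in P$.

(ii) Since $y_j>x_j$, we have $y'_j\ge x_j$. Hence $\mathbf y'\ge\mathbf l$ and $\mathbf y'>\mathbf x-\boldsymbol\delta$.

(iii) Since $j\notin S$, the index $j$ is free at $\mathbf x$. Concavity and the greedy choice of $i$ give

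$$
\Delta_i(y_i)\ \ge\ \Delta_i(x_i)\ \ge\ \Delta_j(x_j)\ \ge\ \Delta_j(y_j-1).
$$

Hence the objective value of $\mathbf y'$ is at least that of $\mathbf y$.

So $\mathbf y'$ is an optimal solution with $\mathbf y'>\mathbf x-\boldsymbol\delta$ and $y'_i>y_i$, contrary to the choice of $\mathbf y$. □

The corrected procedure of Hochbaum, for an integer $s\ge1$, is one way of choosing the step lengths.

**Procedure greedy($s$)**

*Step 0:* Set $\mathbf x=\mathbf l$, $\boldsymbol\delta=\mathbf e$, $U=E$.

*Step 1:* Choose $i\in U$ with $\Delta_i(x_i)$ largest.

*Step 2:* Let $a$ be the largest integer in $[0,s]$ with $\mathbf x+a\mathbf e^i\in P$. If $a>0$, set $x_i\leftarrow x_i+a$ and $\delta_i\leftarrow a$. If $a<s$, delete $i$ from $U$.

*Step 3:* If $U=\emptyset$, return $\mathbf x^{(s)}=\mathbf x$. Otherwise repeat from Step 1.

COROLLARY 3.3 (Hochbaum's Theorem 4.1, corrected). *Under the assumptions of Theorem 3.1, the vector $\mathbf x^{(s)}$ is feasible for GAP, and some optimal solution satisfies*

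$$
\mathbf x^*>\mathbf x^{(s)}-\boldsymbol\delta\ge\mathbf x^{(s)}-s\mathbf e .
$$

*In particular, $\mathbf x^{(1)}$ is optimal.*

PROOF. Each iteration shrinks $U$ or increases $x(E)\le B$, so the procedure terminates. An index is not free when it leaves $U$, and it never becomes free again because $\mathbf x$ only grows. Thus $U$ contains all free indices, and every iteration with $a>0$ is a greedy step. Theorem 3.1 gives the inequalities.

At termination no index is free. So $E$ is a union of tight sets and is itself tight, that is, $x^{(s)}(E)=B$. For $s=1$ we have $\mathbf x^*\ge\mathbf x^{(1)}$, and both vectors sum to $B$, so they are equal. □

Hochbaum's bookkeeping differs in two harmless ways. She stops as soon as $x(E)=B$, which gives the same output because no index is then free. She also sets $\delta_i=s$ when $a=0$, which only weakens the conclusion.

**4. The main algorithm.** In this section $\mathbf l\ge\mathbf 0$ and $B\ge1$. For a general $\mathbf l$, translate the variables by $\mathbf l$, which replaces $B$ by $B-l(E)$. An evaluation of $f_j$ counts as one operation, and $\tilde F\ge 1$ bounds the number of operations needed to find $a$ in Step 2 of greedy($s$).

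**Algorithm GAP**

*Step 0:* Set $s=\lceil B/(2n)\rceil$.

*Step 1:* Run greedy($s$) with the current $\mathbf l$. If $s=1$, return its output.

*Step 2:* Set $l_j\leftarrow\max\{l_j,\ x^{(s)}_j-s\}$ for all $j$, and then $s\leftarrow\lceil s/2\rceil$. Repeat from Step 1.

The maximum in Step 2 keeps the original lower bounds in force.

THEOREM 4.1 (Hochbaum's Theorem 5.1, corrected). *For a feasible instance with integral $r$, $B\ge1$ and $\mathbf l\ge\mathbf 0$, Algorithm GAP returns an optimal solution in*

$$
O\big(n(\log n+\tilde F)\max\{1,\log(B/n)\}\big)
$$

*operations.*

PROOF. By Corollary 3.3, each update of $\mathbf l$ restricts the feasible set while retaining an optimal solution, and the last call solves the last problem optimally. Its output is therefore optimal for the original problem.

Every call begins with $B-l(E)\le 2ns$. For the first call this follows from the choice of $s$. After a call with scale $s$, the new lower bounds satisfy $l(E)\ge x^{(s)}(E)-ns=B-ns$, and $ns\le 2n\lceil s/2\rceil$.

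A call thus has at most $2n$ iterations with $a=s$. It has $n$ other iterations, one for each deletion from $U$. With $U$ stored in a heap, an iteration costs $O(\log n+\tilde F)$. The $k$th call has scale $\lceil B/(2^kn)\rceil$, so there are $\max\{1,\lceil\log(B/n)\rceil\}$ calls. □

This is the bound of Moriguchi and Shioura. The 1994 statement has the cost of a single feasibility test in place of $\tilde F$, and we do not claim that bound. If only feasibility tests are available, bisection finds $a$ with at most $\lceil\log(s+1)\rceil$ of them.

**5. Concluding remarks.** Three examples, all with $\mathbf l=\mathbf 0$, delimit Corollary 3.3.

*The correction is necessary.* This was discovered by Moriguchi and Shioura, and we include an example for completeness. Maximize $x_1+x_2$ subject to $x_1+x_2+x_3=27$ and $x_1,x_2\le4$. Here $r(A)=27$ if $3\in A$, and $r(A)=4|A|$ otherwise. The initial scale is $s=5$. The 1994 procedure gives one unit to each of $x_1$ and $x_2$, discards both, and returns $(1,1,25)$. The only optimal solution is $(4,4,19)$, and $19<25-s$.

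The 1994 proof uses the assertion that $x_i<x_i^{(s)}-\delta_i$ and $x_k\ge x_k^{(s)}$ imply $\Delta_i(x_i)\ge\Delta_k(x_k)$. In this example the assertion fails for $i=3$ and $k=1$, under either version of the procedure. The greedy choice gives no information about a variable that is already blocked. In our proof, the condition $j\notin S$ excludes such variables.

*The rank function must be integral.* Let $n=3$, let $r=1$ on singletons, and put $r(\{1,2\})=r(\{1,3\})=3/2$ and $r(\{2,3\})=r(E)=B=2$. This function is submodular, and the only feasible integer solution is $(0,1,1)$. For the objective $x_1$, greedy(1) returns $(1,0,0)$, and $x_1^*>x_1^{(1)}-\delta_1$ fails.

*The bound is attained.* Maximize $2\min\{x_1,1\}+x_2$ subject to $x_1+x_2=s$. Then greedy($s$) returns $(s,0)$ with $\delta_1=s$. The only optimal solution is $(1,s-1)$, so $x_1^*=x_1^{(s)}-\delta_1+1$.
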